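# The Flattest Load Curves of Malleable Demands in Smart Grid

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $n$ customers must receive a given amount of energy during $[0,1]$, at constant power and without interruption, over a duration between $\ell$ and $r$. Karbasioun, Shaikhet, Kranakis and Lambadaris determined the least power peak up to an additive term. We ask whether one schedule is best for every convex cost of the load, and which load curves are undominated when none is. We first allow demands to be cut into pieces. A flattest curve then exists if and only if $(\ell,r)$ lies in their good region or $\ell=r$. For every other pair the undominated curves form an explicit line segment, and the least variance has a closed form. A simple algorithm follows any curve of this segment without cutting, with pointwise error at most $2A_{\max}/\ell$, where $A_{\max}$ is the largest demand. We extend the classification to individual duration windows contained in one interval $[1/(K+1),1/K]$. For equal powers and prescribed durations in such an interval, we construct an exactly flattest uncut schedule for every $n$. Every range of durations not contained in such an interval admits a counterexample.

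## I. Introduction

### A. Motivations

The power peak is only one of the costs of an uneven load. Resistive losses grow with the square of the load, generation cost is usually modelled as a convex function of it, and a deep trough forces plants to shut down. An operator who controls the charging of electric vehicles would like one schedule that is best in all these respects.

Karbasioun, Shaikhet, Kranakis and Lambadaris [1] studied demands whose durations can be chosen in a window $[\ell,r]$. They found that some windows rule out a flat load, however small the demands are. For these windows their asymptotically peak-optimal schedule leaves the end of the time horizon idle. We ask: *when a flat load is impossible, is there a flattest one, and if not, which loads cannot be made flatter?*

### B. Model

There are $n$ demands with energies $A_i>0$, total $A$ and maximum $A_{\max}$. Fix $0<\ell\le r\le 1$. A *policy* $\pi$ gives demand $i$ an interval $[\tau_i,\tau_i+s_i)\subseteq[0,1)$ with $\ell\le s_i\le r$, on which it draws the power $d_i=A_i/s_i$. The *load curve* of $\pi$ is
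$$P^\pi(t)=\sum_i d_i\,\mathbf 1_{[\tau_i,\tau_i+s_i)}(t),\qquad 0\le t<1 .$$
We also consider *individual windows* $\ell_i\le s_i\le r_i$. If $\ell_i=r_i$ for all $i$, the durations are *prescribed*.

We write $P\preceq Q$, and say that $P$ is at least as flat as $Q$, if
$$\int_0^1\phi(P)\le\int_0^1\phi(Q)\quad\text{for every continuous convex }\phi:[0,\infty)\to\mathbb R .$$
Let $L_P(\theta)=\max\{\int_EP:|E|=\theta\}$. By the Hardy–Littlewood–Pólya theorem [2], for step functions with equal integrals each of the following is equivalent to $P\preceq Q$:
$$L_P\le L_Q\ \text{ on }[0,1];\qquad\qquad \int(P-h)_+\le\int(Q-h)_+\ \text{ for all real }h. \tag{1}$$
In particular, $P\preceq Q$ implies $\max P\le\max Q$ and $\min P\ge\min Q$.

A *fractional policy* cuts each demand into finitely many pieces and schedules each piece separately, with its own duration in the window of that demand. The curves of fractional policies form a convex set $\mathcal F$, which contains the curves of all policies. A curve $P\in\mathcal F$ is

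- *flattest* if $P\preceq Q$ for all $Q\in\mathcal F$;
- *efficient*, or undominated, if $Q\in\mathcal F$ and $Q\preceq P$ imply $P\preceq Q$.

### C. Related literature

The *good region* $\mathcal G$ of [1] consists of the pairs for which $[\ell,r]$ contains the reciprocal of an integer. The main theorem of [1] places the optimal peak in $[\overline A,\overline A+A_{\max}/\ell]$. Here $\overline A=A$ on $\mathcal G$, and $\overline A=A/(r\lfloor 1/r\rfloor)$ elsewhere. We borrow its gap-free intervals, which are our cores, and its use of a fractional relaxation. The same authors treated convex costs asymptotically when each demand has a randomly drawn window [3].

With prescribed durations, peak minimization is now called demand strip packing. It has a $(3/2+\varepsilon)$-approximation [4]. The online algorithms of [5] group durations between consecutive reciprocals and justify demands to the left and to the right, as our construction for equal powers does. Liu, Liu and Wong [6] study convex costs for uninterruptible demands with release times and deadlines. Majorization has been used to describe which supplies can serve interruptible loads [7].

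One special case of our problem is known in another language. For a single duration $s$ and quadratic cost, the fractional problem asks for the measure of least energy for the kernel $(s-|x|)_+$. The weights (2) below are the known solution, given by Gatheral, Schied and Slynko [8] in a model of optimal trade execution. Our rounding for individual windows uses a theorem of Liu and Reis [9]. We know of no earlier description of the efficient curves, and no earlier criterion for a flattest curve to exist in this model.

Section II states the results. Section III gives the lower bound, Section IV the algorithms, and Section V completes the proofs. Section VI evaluates an example from [1].

## II. Main results

If $(\ell,r)\in\mathcal G$, the constant $A$ belongs to $\mathcal F$ and is flattest by Jensen's inequality. Otherwise $[\ell,r]$ lies in the interior of
$$J_K=\Big[\frac1{K+1},\frac1K\Big],\qquad K=\lfloor 1/r\rfloor .$$

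Fix an integer $K\ge1$. For $s\in J_K$, define the *valleys* and the *cores*
$$V_j(s)=[\,js,\ 1-(K-j)s)\quad(0\le j\le K),$$
$$C_j(s)=[\,1-(K-j+1)s,\ js)\quad(1\le j\le K).$$
They tile $[0,1)$ in the order $V_0,C_1,V_1,\dots,C_K,V_K$. A valley has length $\rho(s)=1-Ks$ and a core has length $c(s)=(K+1)s-1$, so $\rho(s)+c(s)=s$. Denote their unions by $V(s)$ and $C(s)$.

The **comb** of duration $s$ is the function
$$\kappa_s=\frac1{Ks}\ \text{ on }C(s),\qquad \kappa_s=\frac1{(K+1)s}\ \text{ on }V(s).$$
At both ends of $J_K$ it is the constant $1$. For $1\le j\le K$, define two *slots* of length $s$ and their weights:
$$\begin{aligned}I_{2j-1}(s)&=V_{j-1}(s)\cup C_j(s),& w_{2j-1}&=\frac{K+1-j}{K(K+1)},\\ I_{2j}(s)&=C_j(s)\cup V_j(s),& w_{2j}&=\frac{j}{K(K+1)} .\end{aligned} \tag{2}$$

**Lemma 1.** *(i) As $s$ increases through $J_K$, each core grows and each valley shrinks. Every point of $[0,1)$ passes exactly once from a valley into an adjacent core.*

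*(ii) The weights $w_k$ sum to $1$, and $\kappa_s=\sum_k w_k\mathbf 1_{I_k(s)}/s$.*

Appendix A contains the proof. By (ii), a comb is the curve of a fractional policy for one unit of energy.

For $u\in J_K$ and $K\le x\le K+1$, put
$$g_u(x)=\min(1,ux)-\rho(u)x-Kc(u).$$
This function is concave and vanishes at $K$ and $K+1$. For $u$ in the interior of $J_K$, it increases linearly up to $x=1/u$ and then decreases linearly.

**Lemma 2.** *Let $s,u\in J_K$. Every interval $I\subseteq[0,1)$ of length $s$ satisfies*
$$|I\cap C(u)|\ \ge\ \min(s,u)-\rho(u),$$
*with equality when $I$ is a slot $I_k(s)$. Hence $\int_{C(u)}(\kappa_s-1)=g_u(1/s)$.*

Appendix B contains the proof. Our main theorem says that the best curves are the mixtures of the two extreme combs.

**Theorem 1.** *Let $(\ell,r)\notin\mathcal G$ and $K=\lfloor1/r\rfloor$, and put*
$$Q_\lambda=A\big((1-\lambda)\kappa_r+\lambda\kappa_\ell\big),\qquad 0\le\lambda\le1 .$$

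1. *Every $P\in\mathcal F$ satisfies $Q_\lambda\preceq P$ for some $\lambda$. The efficient curves are exactly the curves $Q_\lambda$.*
2. *If $\ell<r$, no two of these curves are comparable. Hence a flattest curve exists if and only if $\ell=r$.*
3. *For each $\lambda$, a policy $\pi$ with $|P^\pi-Q_\lambda|\le 2A_{\max}/\ell$ everywhere can be found in time $O(n+K)$.*

The peak theorem of [1] corresponds to the endpoint $\lambda=0$. For smooth costs, forbidding cuts causes only a second-order loss.

**Corollary 1.** *Let $(\ell,r)\notin\mathcal G$.*

1. *Let $\phi$ be convex with $M$-Lipschitz derivative, and let $\Phi^*=\min_\lambda\int\phi(Q_\lambda)$. Then*
$$\Phi^*\le\inf_\pi\int\phi(P^\pi)\le\Phi^*+2M(A_{\max}/\ell)^2 .$$
2. *Put $\alpha=1/r-K$ and $\beta=K+1-1/\ell$. Then*
$$\min_{P\in\mathcal F}\int(P-A)^2=\frac{A^2}{K(K+1)}\cdot\frac{\alpha\beta}{\alpha+\beta},$$
*and the minimum is attained at $\lambda=\alpha/(\alpha+\beta)$.*
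3. *Let $\ell<r$, and let $\phi$ be differentiable and strictly convex. Every fractional policy minimizing $\int\phi(P)$ uses both durations $\ell$ and $r$ and no other. Its peak is strictly greater than $\overline A$.*

Individual windows were proposed as an extension in [1]. When all of them lie in $J_K$, put
$$Q_{\boldsymbol\lambda}=\sum_iA_i\big((1-\lambda_i)\kappa_{r_i}+\lambda_i\kappa_{\ell_i}\big),\qquad\boldsymbol\lambda\in[0,1]^n .$$
A *tariff* is a continuous strictly concave function $g$ on $[K,K+1]$ that vanishes at both ends. Think of $g(1/s)$ as a surcharge per unit of energy for choosing duration $s$. We say that $\boldsymbol\lambda$ *obeys* $g$ if $\lambda_i=1$ whenever $g(1/\ell_i)<g(1/r_i)$, and $\lambda_i=0$ whenever $g(1/\ell_i)>g(1/r_i)$.

**Theorem 2.** *Suppose that $[\ell_i,r_i]\subseteq J_K$ for all $i$, and let $\ell=\min_i\ell_i$.*

1. *The efficient curves are exactly the $Q_{\boldsymbol\lambda}$ for which $\boldsymbol\lambda$ obeys some tariff. Every $P\in\mathcal F$ satisfies $Q\preceq P$ for some efficient $Q$.*
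2. *For each such $\boldsymbol\lambda$, a policy $\pi$ with $|P^\pi-Q_{\boldsymbol\lambda}|\le5A_{\max}/\ell$ everywhere can be found in time $O(n\log n+nK)$.*

With prescribed durations the two regions exchange roles. A flattest curve is guaranteed precisely on the closure of the complement of $\mathcal G$. For equal powers this holds with no cutting and no error term.

**Theorem 3.** *For $0<\ell\le r\le1$, the following are equivalent.*

- *(a) $[\ell,r]\subseteq J_K$ for some $K$.*
- *(b) Every list of demands with prescribed durations in $[\ell,r]$ has a flattest curve in $\mathcal F$.*
- *(c) Every list of demands with prescribed durations in $[\ell,r]$ and equal powers has a policy $\pi$ such that $P^\pi\preceq P^{\pi'}$ for all policies $\pi'$.*

*When (a) holds, the policy in (c) can be found in time $O(n\log n)$.*

## III. Lower bound on load curves

In this section demand $i$ has a window $[\ell_i,r_i]\subseteq J_K$. We flatten an arbitrary curve in two steps. The first changes only starting times, and the second changes durations.

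**Lemma 3.** *Let $\widehat P=\sum_pe_p\kappa_{s_p}$ be a finite sum with $e_p\ge0$, $\sum_p e_p=A$ and $s_p\in J_K$. Then*
$$L_{\widehat P}(|C(u)|)=A|C(u)|+\sum_pe_p\,g_u(1/s_p)\qquad(u\in J_K). \tag{3}$$
*If $P$ is the curve of a fractional policy whose pieces have energies $e_p$ and durations $s_p$, then $\widehat P\preceq P$.*

**Proof.** We use Lemma 1(i). If $s\ge u$, then $\kappa_s$ takes its largest value throughout $C(u)$. If $s\le u$, it takes its smallest value throughout $V(u)$. Thus every value of $\widehat P$ on $C(u)$ is at least every value on $V(u)$, and
$$L_{\widehat P}(|C(u)|)=\int_{C(u)}\widehat P .$$
Lemma 2 now gives (3). Applied to the interval of each piece, it also gives
$$\int_{C(u)}\widehat P\le\int_{C(u)}P\le L_P(|C(u)|).$$
As $u$ runs through $J_K$, the measure $|C(u)|=Kc(u)$ runs through $[0,1]$. So $\widehat P\preceq P$ by (1). ∎

**Lemma 4.** *For every $P\in\mathcal F$ there is a $\boldsymbol\lambda$ with $Q_{\boldsymbol\lambda}\preceq P$. If $P$ is efficient, then every fractional policy with curve $P$ serves demand $i$ only with durations $\ell_i$ and $r_i$. In that case $P=Q_{\boldsymbol\lambda}$, where $\lambda_i$ is the share of $A_i$ served with duration $\ell_i$.*

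**Proof.** For a piece of demand $i$ with duration $s$, write $1/s=(1-\mu)/r_i+\mu/\ell_i$ with $\mu\in[0,1]$. In $\widehat P$, replace its comb $\kappa_s$ by $(1-\mu)\kappa_{r_i}+\mu\kappa_{\ell_i}$. Doing this for every piece produces a curve $Q_{\boldsymbol\lambda}$. Concavity gives
$$(1-\mu)g_u(1/r_i)+\mu g_u(1/\ell_i)\le g_u(1/s),$$
so (3) yields $Q_{\boldsymbol\lambda}\preceq\widehat P\preceq P$. If $\ell_i<s<r_i$, the displayed inequality is strict at $u=s$, and $P$ is not efficient.

Now suppose that $P\ne Q_{\boldsymbol\lambda}$, and let $R=(P+Q_{\boldsymbol\lambda})/2\in\mathcal F$. Convexity gives $R\preceq P$, and strict convexity of the square gives $\int R^2<\int P^2$. Again $P$ is not efficient. ∎

## IV. Algorithms

### A. Common window

List the $4K$ slots in the order
$$I_1(r),\dots,I_{2K}(r),\ I_1(\ell),\dots,I_{2K}(\ell).$$
Give $I_k(r)$ the target energy $(1-\lambda)Aw_k$ and $I_k(\ell)$ the target energy $\lambda Aw_k$. Meeting all targets would produce $Q_\lambda$.

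Let $T_k$ be the sum of the first $k$ targets, with $T_0=0$. Put demand $i$ in the $k$th slot of the list, where
$$T_{k-1}\le A_1+\dots+A_{i-1}<T_k. \tag{4}$$
This takes time $O(n+K)$, and slots with target zero remain empty.

The first $k$ slots receive a total energy in $[T_k,T_k+A_{\max})$. Hence any block of consecutive slots misses its total target by less than $A_{\max}$. The slots containing a given time form one block of duration $r$ and one block of duration $\ell$. Therefore
$$|P^\pi-Q_\lambda|\le\frac{A_{\max}}r+\frac{A_{\max}}\ell\le\frac{2A_{\max}}\ell . \tag{5}$$
For $\lambda=0$ only the first term occurs. The peak is then at most $\overline A+A_{\max}/r$, which is the guarantee obtained in [1].

### B. Individual windows

We use the following result of Liu and Reis [9, Theorem 1]. Let $m\ge2$, let $b_1,\dots,b_n>0$, and let $x_{ki}\ge0$ satisfy $\sum_{k=1}^mx_{ki}=1$ for each $i$. In time $O(mn)$ one can find $k(i)\in\{1,\dots,m\}$ such that, for all $k$ and $j$,
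$$\Big|\sum_{i\le j}b_i\big(\mathbf 1_{\{k(i)=k\}}-x_{ki}\big)\Big|\le\Big(1-\frac1{2m-2}\Big)\max_ib_i . \tag{6}$$
Suppose that $\boldsymbol\lambda$ obeys a tariff $g$.

*Choosing durations.* Call demand $i$ undecided if $\ell_i<r_i$ and $0<\lambda_i<1$. For such a demand $g(1/r_i)=g(1/\ell_i)$, so $[1/r_i,1/\ell_i]$ is a superlevel set of $g$. The undecided windows are therefore nested. Number them so that
$$\ell_1\le\dots\le\ell_q\le r_q\le\dots\le r_1 .$$
By (6) with $m=2$, there are $\mu_1,\dots,\mu_q\in\{0,1\}$ such that every sum $E_j=\sum_{i\le j}A_i(\mu_i-\lambda_i)$ satisfies $|E_j|\le A_{\max}/2$. Put $\mu_i=\lambda_i$ for the other demands.

Fix $t$, and put $f_i=\kappa_{\ell_i}(t)-\kappa_{r_i}(t)$ for $i\le q$ and $f_{q+1}=0$. Summation by parts gives
$$Q_{\boldsymbol\mu}(t)-Q_{\boldsymbol\lambda}(t)=\sum_{j\le q}E_j(f_j-f_{j+1}).$$
Since the windows are nested, $\sum_j|f_j-f_{j+1}|$ is at most the total variation of $s\mapsto\kappa_s(t)$ on $J_K$. This function equals $1$ at both ends. By Lemma 1(i), it decreases apart from one upward jump, of size $1/(K(K+1)s)\le1/K$. Its variation is thus at most $2/K$, and
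$$|Q_{\boldsymbol\mu}-Q_{\boldsymbol\lambda}|\le A_{\max}/K\le A_{\max}/\ell .$$

*Choosing slots.* Each demand now has a single duration $s_i$, and $Q_{\boldsymbol\mu}=\sum_iA_i\kappa_{s_i}$. Sort all demands by duration. Apply (6) with $m=2K$, $b_i=A_i/s_i$ and $x_{ki}=w_k$, and put demand $i$ in $I_{k(i)}(s_i)$. By Lemma 1(ii),
$$P^\pi(t)-Q_{\boldsymbol\mu}(t)=\sum_k\ \sum_{i:\,t\in I_k(s_i)}b_i\big(\mathbf 1_{\{k(i)=k\}}-w_k\big).$$
As $s$ grows, $t$ moves from a valley into an adjacent core. So at most three values of $k$ contribute:

- the slot formed by this valley and this core, where the inner sum runs over all demands;
- the other slot containing the valley, where it runs over a prefix;
- the other slot containing the core, where it runs over a suffix.

By (6), these sums have absolute values at most $A_{\max}/\ell$, $A_{\max}/\ell$ and $2A_{\max}/\ell$. Together with the first step, this gives
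$$|P^\pi-Q_{\boldsymbol\lambda}|\le5A_{\max}/\ell . \tag{7}$$

### C. Equal powers and prescribed durations

Let all powers be $1$ and all durations lie in $J_K$. A *row of type $j$* lays $j$ of its demands end to end starting at $0$, and the others end to end finishing at $1$. We use two kinds of row. If the durations in the row lie in $[u,v]\subseteq J_K$, comparing endpoints gives the following.

- A *short row* has $K$ demands and a type $0\le j\le K$. Its load is $1$, except on a *gap* $G$ where it is $0$. Here $V_j(v)\subseteq G\subseteq V_j(u)$.
- A *long row* has $K+1$ demands and a type $1\le j\le K$. Its load is $1$, except on an *overlap* $O$ where it is $2$. Here $O\subseteq C_j(v)$.

Taking $[u,v]=J_K$ shows that gaps of different types are disjoint, and so are overlaps of different types.

Sort the demands by increasing duration, and write $n=Kq+m$ with $0\le m<K$.

- If $q<m$, form $q$ long rows of types $1,\dots,q$. Lay the remaining $m-q$ demands end to end finishing at $1$.
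- If $q\ge m$, use the first $(K+1)m$ demands to form long rows of types $1,\dots,m$. Divide the others, in sorted order, into $q-m$ short rows. Give these the types $0,1,\dots,K,0,1,\dots$ cyclically.

**Lemma 5.** *The resulting curve $P$ satisfies $P\preceq P'$ for the curve $P'$ of every policy.*

**Proof.** Both curves take integer values, so both sides of the second condition in (1) are linear in $h$ between consecutive integers. It suffices to treat integers $h$. If $P\le h$ everywhere or $P\ge h$ everywhere, then $\int(P-h)_+=(A-h)_+$, which is a lower bound for every curve.

Suppose that $q<m$. The overlaps are disjoint and lie in $[0,q/K)$. The remaining demands start no earlier than $1-(m-q)/K>q/K$. Thus $P$ takes only the values $q$ and $q+1$, and we are done.

Suppose that $q\ge m$, and let $p=\lfloor(q-m)/(K+1)\rfloor$. There are $q$ rows, the overlaps are disjoint, and each type of gap occurs at most $p+1$ times. Hence $q-p-1\le P\le q+1$. It remains to treat $h=q-k$ with $0\le k\le p$.

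Call the long rows and the first $k(K+1)$ short rows *early*, and the others *late*. Choose $u\in J_K$ that is at least every early duration and at most every late duration. All overlaps lie in $C(u)$, and all late gaps lie in $V(u)$. There are exactly $k$ early gaps of each type $j$, and each of them contains $V_j(u)$. A point of $V(u)$ therefore lies in at least $k$ gaps and in no overlap, while a point of $C(u)$ lies in at most $k$ gaps. So
$$P\le h\ \text{ on }V(u),\qquad P\ge h\ \text{ on }C(u).$$

A late row covers $C(u)$ exactly once, so it delivers energy $K(u-\rho(u))$ there. An early short row covers $K$ of the valleys $V_j(u)$ exactly once and misses the other. A long row covers all $K+1$ of them exactly once. Each early row thus delivers in $V(u)$ the energy $\rho(u)$ times its number of demands. Summing over the rows and using Lemma 2, we get
$$\int_{C(u)}P=\sum_i\big(\min(s_i,u)-\rho(u)\big)\le\int_{C(u)}P' .$$
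Consequently
$$\int(P-h)_+=\int_{C(u)}(P-h)\le\int_{C(u)}(P'-h)\le\int(P'-h)_+ .\qquad ∎$$

## V. Proofs of the main results

**Proof of Theorem 1.** With a common window, $Q_{\boldsymbol\lambda}=Q_\lambda$ for $\lambda=\sum_iA_i\lambda_i/A$. By Lemma 4, every $P\in\mathcal F$ satisfies $Q_\lambda\preceq P$ for some $\lambda$, and every efficient curve is a $Q_\lambda$.

The sets $C(\ell)$ and $V(r)$ have positive length. Both combs are at their maximum on the first and at their minimum on the second. Hence
$$\max Q_\lambda=\frac{Ax_\lambda}K,\qquad\min Q_\lambda=\frac{Ax_\lambda}{K+1},\qquad\text{where } x_\lambda=\frac{1-\lambda}r+\frac\lambda\ell . \tag{8}$$
Suppose that $Q_\mu\preceq Q_\lambda$. Comparing maxima gives $x_\mu\le x_\lambda$, and comparing minima gives $x_\mu\ge x_\lambda$. Thus $\mu=\lambda$ if $\ell<r$, and $Q_\mu=Q_\lambda$ in any case.

Now let $P\in\mathcal F$ satisfy $P\preceq Q_\lambda$, and choose $\mu$ with $Q_\mu\preceq P$. Then $Q_\lambda=Q_\mu\preceq P$, so $Q_\lambda$ is efficient. This proves parts 1 and 2. Part 3 is (5). ∎

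**Proof of Corollary 1.** Put $\Phi(\lambda)=\int\phi(Q_\lambda)$. By Theorem 1, $\min\Phi$ is the least cost over $\mathcal F$.

*Part 1.* Let $\lambda$ minimize $\Phi$, and let $\pi$ be given by (4). The function $\phi'(Q_\lambda)$ is a linear combination of $1$, $\mathbf 1_{C(\ell)}$ and $\mathbf 1_{C(r)}$. By Lemma 2, its mean over a slot depends only on the duration of the slot. Call these means $p_\ell$ and $p_r$, so that $\Phi'(\lambda)=A(p_\ell-p_r)$.

If $0<\lambda<1$, then $p_\ell=p_r$. Otherwise $\pi$ and $Q_\lambda$ use slots of the same single duration. In both cases
$$\int\phi'(Q_\lambda)(P^\pi-Q_\lambda)=0 .$$
Taylor's inequality and (5) now bound the excess cost by $\frac M2(2A_{\max}/\ell)^2$.

*Part 2.* The comb $\kappa_u$ is a constant plus $\mathbf 1_{C(u)}/(K(K+1)u)$. For $u\le s$, Lemma 2 therefore gives
$$\int(\kappa_s-1)(\kappa_u-1)=\frac{g_u(1/s)}{K(K+1)u}=\frac{(1/s-K)(K+1-1/u)}{K(K+1)} .$$
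With $z=(1-\lambda)\alpha-\lambda\beta$, it follows that
$$\begin{aligned}\frac{K(K+1)}{A^2}\int(Q_\lambda-A)^2&=(1-\lambda)^2\alpha(1-\alpha)+2\lambda(1-\lambda)\alpha\beta+\lambda^2\beta(1-\beta)\\&=\frac{\alpha\beta+(1-\alpha-\beta)z^2}{\alpha+\beta}.\end{aligned}$$
Since $1-\alpha-\beta=1/\ell-1/r\ge0$, the minimum is attained at $z=0$.

*Part 3.* By strict convexity the minimizing curve is unique, so it is some $Q_\lambda$. The derivative $\Phi'(0)$ is a positive multiple of $g_r(1/\ell)-g_r(1/r)$, which is negative. Likewise $\Phi'(1)$ is a positive multiple of $g_\ell(1/\ell)-g_\ell(1/r)$, which is positive. Hence $0<\lambda<1$.

By Lemma 4, a fractional policy with this curve serves a share $\lambda$ of the energy with duration $\ell$ and the rest with duration $r$. By (8), its peak exceeds $A/(Kr)=\overline A$. ∎

**Proof of Theorem 2.** Part 2 is (7). For part 1, let $X$ be the set of those numbers $1/\ell_i$ and $1/r_i$ that lie strictly between $K$ and $K+1$. If $X$ is empty, every $Q_{\boldsymbol\lambda}$ is constant and the claim is immediate. Otherwise define, for $x\in X$,
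$$U_x(\boldsymbol\lambda)=\sum_iA_i\big((1-\lambda_i)g_{1/x}(1/r_i)+\lambda_ig_{1/x}(1/\ell_i)\big).$$

Let $g$ be concave on $[K,K+1]$ and zero at both ends. Its piecewise linear interpolant at the nodes $X\cup\{K,K+1\}$ has the form $\sum_{x\in X}\gamma_xg_{1/x}$. Here $\gamma_x\ge0$ is $x$ times the drop in slope at $x$. Applying this to each $g_u$ and using (3), we obtain
$$Q_{\boldsymbol\mu}\preceq Q_{\boldsymbol\lambda}\iff U_x(\boldsymbol\mu)\le U_x(\boldsymbol\lambda)\ \text{ for all }x\in X .$$
Together with Lemma 4, this shows that the efficient curves are the $Q_{\boldsymbol\lambda}$ for which $U(\boldsymbol\lambda)$ is a coordinatewise minimal point of the polytope $U([0,1]^n)$. By compactness every point of the polytope lies above a minimal point. So every curve is dominated by an efficient one.

A point of a polytope is coordinatewise minimal if and only if it minimizes a linear form with strictly positive coefficients [10]. Moreover, $\boldsymbol\lambda$ minimizes $\sum_x\gamma_xU_x$ exactly when it obeys the function $\sum_x\gamma_xg_{1/x}$.

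It remains to see that, on the nodes, such functions with all $\gamma_x>0$ coincide with tariffs. The interpolant of a tariff has a positive drop in slope at every $x\in X$. Conversely, suppose that all $\gamma_x>0$. Between each two consecutive nodes $x'<x''$, add $\varepsilon(x-x')(x''-x)$. For small $\varepsilon>0$ the result is a tariff with the same values at the nodes. ∎

**Proof of Theorem 3.** Under (a), Lemma 3 shows that $\sum_iA_i\kappa_{s_i}$ is flattest, which is (b). Lemma 5 gives (c), and the running time is dominated by sorting.

Suppose that (a) fails. For $K=\lfloor1/r\rfloor$ we then have $\ell<1/(K+1)<r$. Choose first $u$ and then $v$ in $[\ell,r]$ so that
$$\frac1{K+2}\le u<\frac1{K+1}<v,\qquad u+Kv<1 .$$
Let $N=(K+1)(K+2)$. Take $N$ demands of duration $u$ and $KN$ demands of duration $v$, all of power $1$.

One $u$-demand and $K$ of the $v$-demands fit side by side, so some policy has peak at most $N$. On the other hand, $[0,1)$ can be covered by $K+1$ of the $v$-demands, or by $K+2$ of the $u$-demands. So another policy has minimum load at least $K(K+2)+(K+1)=N-1$. A curve as in (b) or (c) would therefore satisfy $N-1\le P\le N$. We show that no $P\in\mathcal F$ does.

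Assume that $P\le N$. The $v$-pieces have total power $KN$, and each meets $C(v)$ in length $c(v)$. They already deliver energy $N|C(v)|$ in $C(v)$. Hence the $u$-pieces avoid $C(v)$, and each of them lies in a single valley $V_j(v)$.

Put $\varepsilon=(\rho(v)-u)/2>0$. Let $E$ consist of the initial and final subintervals of length $\varepsilon$ of each valley, so that $|E|=2(K+1)\varepsilon$. This set is the restriction to $[0,1)$ of a set of period $v$, so a $v$-piece meets it in length $2\varepsilon$. The two subintervals in one valley are a distance $u$ apart, so a $u$-piece meets $E$ in length at most $\varepsilon$. The mean of $P$ on $E$ is therefore at most
$$\frac{2KN+N}{2(K+1)}=N-\frac{K+2}2<N-1 .$$
Thus both (b) and (c) fail. ∎

## VI. Computational Results

Algorithm 1 collects the steps for a common window.

> **Algorithm 1: Comb packing**
>
> Input: $(\ell,r)\notin\mathcal G$, energies $A_1,\dots,A_n$, and an objective.
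>
> 1. Set $K=\lfloor1/r\rfloor$, $\alpha=1/r-K$ and $\beta=K+1-1/\ell$.
> 2. Take $\lambda=0$ for the lowest peak, $\lambda=1$ for the highest minimum, or $\lambda=\alpha/(\alpha+\beta)$ for the least variance. For another convex cost, minimize $\Phi$ on $[0,1]$.
> 3. Compute the $4K$ slots and their targets from (2).
> 4. Assign the demands in one pass by rule (4).

The non-ideal experiment of [1] uses, up to rounding, $\ell=1/2.8$ and $r=1/2.32$. Here $K=2$, $\alpha=0.32$ and $\beta=0.2$. The table lists the limiting values as $A_{\max}/A\to0$. They come from the formulas above, not from simulation.

| Curve | Peak$/A$ | Minimum$/A$ | Variance$/A^2$ |
|---|---|---|---|
| Schedule of [1] | 1.160 | 0 | 0.1600 |
| $Q_0$ | **1.160** | 0.773 | 0.0363 |
| $Q_{8/13}$ | 1.308 | 0.872 | **0.0205** |
| $Q_1$ | 1.400 | **0.933** | 0.0267 |

The bold entries are optimal. The curve $Q_0$ keeps the optimal peak, removes the idle period, and reduces the variance by a factor of more than four. Any further reduction raises the peak.

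This conflict can be large. By (8), the curve of least variance has peak
$$\overline A\cdot\frac{K+\alpha/(\alpha+\beta)}{K+\alpha}.$$
The factor tends to $(K+1)/K$ when $\alpha\to0$ and $\beta/\alpha\to0$. For $K=1$, minimizing the variance can thus almost double the peak.

## VII. Conclusion

For a common window outside the good region, the efficient load curves are the mixtures of two combs. Every convex cost can therefore be minimized over fractional policies by choosing a single number. An uncut policy follows the resulting curve within $2A_{\max}/\ell$. For individual windows inside one interval $J_K$, the efficient curves are those induced by a strictly concave tariff.

We have not classified the efficient curves when individual windows are spread over several intervals $J_K$. Theorem 3 shows that a flattest curve can then fail to exist, even with only two prescribed durations.

## Appendix A: Proof of Lemma 1

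(i) Monotonicity is clear from the endpoints. At $s=1/(K+1)$ the valleys $[j/(K+1),(j+1)/(K+1))$ tile $[0,1)$. At $s=1/K$ the cores $[(j'-1)/K,j'/K)$ do so. Let $t$ lie in valley $j$ of the first tiling and in core $j'$ of the second. By monotonicity, $t\in V_j(s)$ for an initial range of $s$, and $t\in C_{j'}(s)$ for all other $s$. Finally,
$$\frac{j'-1}{K+1}\le\frac{j'-1}K\le t<\frac{j'}K\le\frac{j'+1}{K+1},$$
so $j\in\{j'-1,j'\}$.

(ii) Put $w_0=w_{2K+1}=0$. The slots containing $C_j(s)$ have total weight $w_{2j-1}+w_{2j}=1/K$. Summing over $j$ gives $\sum_kw_k=1$. The slots containing $V_j(s)$ have total weight $w_{2j}+w_{2j+1}=1/(K+1)$. ∎

## Appendix B: Proof of Lemma 2

The sets $C(u)$ and $V(u)$ are restrictions to $[0,1)$ of sets of period $u$. So every subinterval of length $u$ meets them in lengths $c(u)$ and $\rho(u)$. Recall that a slot of duration $s$ is the union of a core $C_j(s)$ and a valley $V_{j'}(s)$.

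Let $s\ge u$. Then $I$ contains an interval of length $u$, so $|I\cap C(u)|\ge c(u)=u-\rho(u)$. Since $C_k(u)\subseteq C_k(s)$ for all $k$, the slot meets $C(u)$ exactly in $C_j(u)$, and equality holds.

Let $s\le u$. Then $I$ lies in a subinterval of length $u$, so $|I\cap V(u)|\le\rho(u)$ and $|I\cap C(u)|\ge s-\rho(u)$. Since $V_k(u)\subseteq V_k(s)$ for all $k$, the slot meets $V(u)$ exactly in $V_{j'}(u)$, and equality holds.

By Lemma 1(ii), $\int_{C(u)}\kappa_s=(\min(s,u)-\rho(u))/s$. Subtracting $|C(u)|=Kc(u)$ gives $g_u(1/s)$. ∎
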